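# Optimal overlap of fast limit cycles in quantum Potts-Hopfield neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open quantum Potts-Hopfield networks have a limit cycle phase in which two stored patterns are retrieved in turn. For neurons with $q=3$ levels, the overlap observed numerically is at most about $0.4$. We determine how far it can be raised when all neurons feel the same single-neuron Hamiltonian and the switching is fast compared with the dissipation. In this regime each neuron acts as a quantum random access code. In a large network, the mean of the peak overlaps with two independent patterns cannot exceed $\frac12+\frac{1}{2(\sqrt q+1)}$. With a classical single-neuron drive the limit is $\frac12$. The quantum bound is sharp for every $q$: with a designed Hamiltonian and designed rates that obey detailed balance for the Hebbian energy, stable limit cycles of the mean field equations approach it at low temperature and strong drive. For $q=3$ the optimum is $0.683$. With the original Hamiltonian and designed rates that depend only on the local field, such cycles approach $0.635$ for every pair out of a fixed number of stored patterns.

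## I. Introduction

Attractor neural networks store patterns as long-time states of a many-body dynamics. The basic examples are the Hopfield network of binary spins [1] and its extension to $q$-level Potts spins [2]. Their thermal dynamics relaxes to equilibrium. Retrieving several patterns one after another requires a further ingredient, such as asymmetric couplings [3].

A coherent drive is another such ingredient. Rotondo et al. [4] added a transverse field to the thermal dynamics of the Hopfield network and found a limit cycle phase, whose existence they proved for one pattern. Fiorelli, Lesanovsky and Müller [5] extended the model to Potts spins. For $q=3$ and two patterns they observed out-of-phase oscillations of the two overlaps and proposed them as a quantum form of retrieval. The overlaps, however, stayed below about $0.4$. Later work has addressed the validity of the mean field description [6], storage capacity [7], fluctuations [8] and higher-order interactions [9]. We know of no earlier result on the best overlap that this alternating retrieval can achieve.

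In this work we determine it for fast cycles. The Hamiltonian carries no information on the patterns, and the dissipation has no time to act during one switch. Each neuron must therefore hold its symbols of both patterns at once, and the time of read-out selects one of them. Such an encoding is a quantum random access code [10]. This observation gives an upper bound on the overlap, together with a smaller bound for classical networks (Theorem 1). We then construct a $q=3$ network with the Hamiltonian of Ref. [5] that exceeds the classical bound (Theorem 2), and networks that approach the quantum bound for every $q$ (Theorem 3).

The optimal two-symbol codes and the bounds on codes that we use are known [11–14]. Our contribution is their connection with retrieval, and the proof that a static drive and thermal jumps between classical configurations can make an optimal code into an attractor. The constructions borrow the ideas of dark-state preparation [15] and of pumping in step with a precession [16]. Here the network itself has to supply the timing.

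## II. q-state Potts-Hopfield neural network

Consider $N$ neurons with colours $\sigma_i\in\mathbb Z_q$ and $p$ patterns $\xi^\mu\in\mathbb Z_q^N$. With $u_{a,b}=q\delta_{a,b}-1$, the Hebbian energy and the overlaps are

$$
E=-\frac1{2N}\sum_{\mu}\sum_{i\ne j}u_{\xi_i^\mu,\sigma_i}u_{\xi_j^\mu,\sigma_j},\qquad
m^\mu=\frac{1}{N(q-1)}\sum_i u_{\xi_i^\mu,\sigma_i}=\frac{qP^\mu-1}{q-1}. \tag{1}
$$

Here $P^\mu$ is the fraction of neurons that agree with pattern $\mu$. The local field of neuron $i$ has components $h_a=\sum_\mu m^\mu\delta_{\xi_i^\mu,a}$, where neuron $i$ is left out of the overlaps. A jump $a\to b$ changes the energy by $\Delta E=-q(q-1)(h_b-h_a)$. We call it *downhill* if $h_b>h_a$.

Single-neuron rates obey detailed balance at temperature $T$ exactly when

$$
w^i_{a\to b}=\frac{K^i_{ab}}{1+e^{\Delta E/T}},\qquad K^i_{ab}=K^i_{ba}\ge0, \tag{2}
$$

where the prefactor $K$ may depend on the other neurons. The rates of Ref. [5] correspond to one choice of $K$, and our constructions use other choices. They all have the same equilibrium distribution.

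## III. Quantum model

Each neuron now has a basis $\{|a\rangle\}$. The network evolves by a Lindblad equation with Hamiltonian $\lambda\sum_iH_i$, where $H$ is a $q\times q$ matrix, and with jump operators

$$
L^i_{a\to b}=\sqrt{w^i_{a\to b}}\;|b\rangle\langle a|_i . \tag{3}
$$

The rates are diagonal operators on the other neurons. From now on $m^\mu$ and $P^\mu$ denote expectation values. Reference [5] takes $H=\sum_a(|a+1\rangle\langle a|+|a\rangle\langle a+1|)$ and jumps $a\to a\pm1$. We allow jumps between any two colours, which makes no difference for $q\le3$.

We make two assumptions on the rates:

1. The escape rate is bounded: $\sum_bw^i_{a\to b}\le\gamma$.
2. Changing one other neuron changes $\sqrt{w^i_{a\to b}}$ by at most $\ell/N$.

For fixed $p$ and $T>0$, the model of Ref. [5] satisfies both with constants independent of $N$. So do all the networks below, because a smooth nonnegative function has a locally Lipschitz square root.

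Let $\mathcal D^\dagger$ be the dissipative part of the generator, acting on observables. Appendix A shows that every projector $O$ on a single neuron satisfies

$$
\|\mathcal D^\dagger O\|\le\gamma_N:=\gamma+(q-1)\ell^2/N. \tag{4}
$$

## IV. Strongly driven quantum Potts neural network

### A. Equations of motion

Fix $p$ and take independent uniform patterns. We divide the neurons into finitely many groups $g$ of positive weight. Neurons in a group share their prefactors and their symbols $\xi=(\xi^1,\dots,\xi^p)$, and each $\xi$ has total weight $q^{-p}$. If the prefactors are smooth functions of the colour populations of the groups, the limit $N\to\infty$ gives

$$
\dot\rho_g=-i\lambda[H,\rho_g]+\sum_{a\ne b}w^g_{a\to b}(\rho)\,\mathcal D_{a\to b}\rho_g . \tag{5}
$$

Here $\rho=(\rho_g)$ is a tuple of $q\times q$ density matrices, and $\mathcal D_{a\to b}$ is the Lindblad dissipator of $|b\rangle\langle a|$. These mean field equations are exact on bounded time intervals (see Ref. [6] and Appendix A). We make no further closure approximation. When differentiating, we let the $\rho_g$ range over all Hermitian matrices of unit trace.

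Suppose that $H$ has integer eigenvalues. Put $U_\varphi=e^{-i\varphi H}$ and $R_\varphi\rho=(U_\varphi\rho_gU_\varphi^\dagger)$. For large $\lambda$, the motion in the rotating frame is governed by the averaged vector field

$$
F_g(\rho)=\int_0^{2\pi}\frac{d\varphi}{2\pi}\sum_{a\neq b}w^g_{a\to b}(R_\varphi\rho)\,\mathcal D_{a\to b}(\varphi)\rho_g , \tag{6}
$$

where $\mathcal D_{a\to b}(\varphi)$ is the dissipator of $U_\varphi^\dagger|b\rangle\langle a|U_\varphi$.

This field commutes with $R_\varphi$. At a zero $\rho^*$ of any such field, the Jacobian therefore annihilates the tangent to the circle $\{R_\varphi\rho^*\}$. We call a zero consisting of density matrices *stable* if this tangent is nonzero, the eigenvalue $0$ is algebraically simple, and all other eigenvalues have negative real part. We use the following form of the averaging theorem [17], proved in Appendix B.

**Lemma 1.** *Let $\rho^*$ be a stable zero of a $C^1$ field $F^0$ that commutes with $R_\varphi$, and let $\varepsilon>0$. Suppose that the rates are smooth and that $F$ is sufficiently $C^1$-close to $F^0$ in a fixed neighbourhood of $\rho^*$. Then, for all large $\lambda$, Eq. (5) has an exponentially stable limit cycle of density matrices. It stays within $\varepsilon$ of $R_{\varphi(t)}\rho^*$, where $\dot\varphi=\lambda+O(1)$, and it closes when $\varphi$ has advanced by $2\pi$.*

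### B. Pulses and dark states

A prefactor can confine a jump to one phase of the cycle. Let $z$ be a smooth function of the populations that vanishes at phase $\varphi_0$ of the circle, with derivative $z'\ne0$. Let $\zeta\ge0$ be a smooth compactly supported function of unit integral. Take the prefactor

$$
K_{ab}=\frac{2\pi|z'|}{\delta}\,\zeta(z/\delta), \tag{7}
$$

multiplied by a smooth cutoff that equals one near this crossing and removes the other zeros of $z$.

Suppose that, near the circle, $a\to b$ is downhill throughout the support of the prefactor. As $T\to0$, the forward rate tends to $K_{ab}$ and the backward rate to zero, together with their derivatives. Now use $z$ as the integration variable in Eq. (6). As $\delta\to0$, the zero-temperature contribution to $F_g$ converges in $C^1$ to

$$
\nu(\rho)\,\mathcal D_{a\to b}(\varphi_0(\rho))\,\rho_g,\qquad \nu(\rho^*)=1, \tag{8}
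$$

where $\varphi_0(\rho)$ is the displaced zero of $z$. We call Eq. (8) a *pulse triggered by* $z$.

We call a single-neuron Lindblad generator *relaxing* if its eigenvalues on traceless Hermitian matrices have negative real part. Every nearby Lindblad generator is then relaxing too, and its only stationary matrix of unit trace is a density matrix close to the original one.

**Lemma 2.** *Consider a sum of dissipators with jump operators $|y_j\rangle\langle x_j|$. Suppose that the $|x_j\rangle$ span the orthogonal complement of a unit vector $|\psi\rangle$, and that $\langle\psi|y_j\rangle\ne0$ for all $j$. Then the generator is relaxing, with stationary state $|\psi\rangle\langle\psi|$.*

*Proof.* For some $c>0$, every density matrix obeys

$$
\tfrac{d}{dt}\langle\psi|\rho|\psi\rangle=\sum_j|\langle\psi|y_j\rangle|^2\langle x_j|\rho|x_j\rangle\ge c\,(1-\langle\psi|\rho|\psi\rangle).
$$

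Hence all density matrices converge to $|\psi\rangle\langle\psi|$. Their differences span the traceless Hermitian matrices. ∎

An example is the *reset* $\mathcal R_a(\varphi)=\sum_{b\ne a}\mathcal D_{b\to a}(\varphi)$, with stationary state $\Pi_a(\varphi)=U_\varphi^\dagger|a\rangle\langle a|U_\varphi$. The derivative $\Pi_a'$ consists of coherences between this state and its complement. Together with the derivative of $\mathcal R_a\Pi_a=0$, this gives

$$
\mathcal R_a\Pi_a'=-\tfrac12\Pi_a',\qquad \mathcal R_a'\Pi_a=\tfrac12\Pi_a' . \tag{9}
$$

## V. Results

### A. Bounds on the overlap

Select $r$ patterns, labelled $1,\dots,r$. Let $\epsilon_N$ be the total variation distance between the empirical distribution of $(\xi_i^1,\dots,\xi_i^r)$ and the uniform one. For independent uniform patterns and fixed $r$, it tends to zero almost surely. Define

$$
M_r(q)=\min\left\{\frac1{\sqrt r},\ \frac{\sqrt q+r}{r(\sqrt q+1)}\right\},\qquad\text{so that}\qquad M_2(q)=\frac12+\frac1{2(\sqrt q+1)} .
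$$

**Theorem 1.** *Let the times $t_1,\dots,t_r$ lie in an interval of length $\tau$. The following bounds hold for every $N$ and every initial state.*

*(a) Under assumptions 1 and 2, for any single-neuron Hamiltonian common to all neurons, of any strength and time dependence,*

$$
\frac1r\sum_{\mu=1}^r m^\mu(t_\mu)\le M_r(q)+\frac q{q-1}\left(\frac{\gamma_N\tau}2+\epsilon_N\right). \tag{10}
$$

*For Eq. (5) the same holds with $\gamma_N=\gamma$ and $\epsilon_N=0$.*

*(b) Consider a classical network of $q$-state neurons whose rates obey assumption 1. Add any single-neuron Markov generator common to all neurons, of any strength and time dependence. Then, for $r=2$,*

$$
\frac{m^1(t_1)+m^2(t_2)}2\le\frac12+\frac q{q-1}\left(\frac{\gamma\tau}2+\epsilon_N\right). \tag{11}
$$

*Neither part requires detailed balance or Hebbian couplings.*

*Proof.* (a) Let $t_0$ be the midpoint between the first and last of the $t_\mu$, and let $U(t,s)$ be the single-neuron propagator. Put $\Pi^\mu_a(s)=U(t_\mu,s)^\dagger|a\rangle\langle a|U(t_\mu,s)$. In the derivative of the expectation of $\Pi^\mu_a(s)$ at time $s$, the Hamiltonian terms cancel. Equation (4) then gives

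$$
P^\mu(t_\mu)\le\frac1N\sum_i\operatorname{tr}\!\big[\rho_i(t_0)\,\Pi^\mu_{\xi^\mu_i}(t_0)\big]+\frac{\gamma_N\tau}2 ,
$$

where $\rho_i$ is the reduced state of neuron $i$. After averaging over $\mu$, the $i$-th term is at most $\Lambda(\xi_i)$, where

$$
\Lambda(\xi)=\frac1r\Big\|\sum_\mu\Pi^\mu_{\xi^\mu}(t_0)\Big\|\in[0,1].
$$

The average of $\Lambda$ over the neurons exceeds its uniform average $\bar\Lambda$ by at most $\epsilon_N$.

Now $\bar\Lambda$ is the success probability of a code that stores $r$ uniform $q$-ary symbols in a $q$-dimensional system and returns a uniformly chosen one. By Corollary 1 of Ref. [13], every such code satisfies

$$
\bar\Lambda\le\min\left\{\frac1q+\frac{q-1}{q\sqrt r},\ \frac1r+\frac{r-1}{r\sqrt q}\right\}.
$$

For $r=2$ this also follows from $\||x\rangle\langle x|+|y\rangle\langle y|\|=1+|\langle x|y\rangle|$ and the Cauchy-Schwarz inequality. Substitution in Eq. (1) gives Eq. (10). For Eq. (5), apply the same argument to each group.

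(b) Assume $t_1\le t_2$. Let $Q(b|c)$ be the transition probability from $t_1$ to $t_2$ under the added generator alone. The remaining rates change the expectation of any $[0,1]$-valued function of one neuron at speed at most $\gamma$. The same interpolation therefore gives

$$
P^1(t_1)+P^2(t_2)\le\gamma\tau+\frac1N\sum_i\max_c\big[\delta_{c,\xi_i^1}+Q(\xi_i^2|c)\big].
$$

The maximum equals $1+Q(\xi^2_i|\xi_i^1)$, whose uniform average is $1+1/q$. ∎

The classical value $1/2$ is attained by a static configuration in which each neuron copies one of the two patterns at random. An overlap of $0.4$ is thus within classical reach.

Equation (10) also limits the number of patterns in a cycle. As $\gamma\tau\to0$ and $N\to\infty$, at most three patterns can have peak overlap above $1/2$, and at most two if $q\ge9$.

### B. A q=3 limit cycle above the classical bound

For $q=3$ the Hamiltonian of Ref. [5] is $3|+\rangle\langle+|-1$, where $|+\rangle$ is the uniform superposition. In this subsection and in Appendix C we accordingly use $U_\varphi=e^{-i\varphi|+\rangle\langle+|}$, with frequency $3\lambda$.

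Let $\chi\ge0$ be a smooth step that equals $0$ below $0.7$ and $1$ above $0.75$. For colours with $h_a\ge h_b$, and $c$ the third colour, we choose

$$
K_{ab}=\chi(h_a-h_b)\left[\frac{8\pi}{9\delta}\,\zeta(z/\delta)+C\,\chi(h_a-h_c)\,e^{\kappa y}\right], \tag{12}
$$

$$
z=h_a+h_b-2h_c-\tfrac{16}{45},\qquad y=h_a-\tfrac12(h_b+h_c).
$$

Like the rates of Ref. [5], these depend only on the local field and treat all neurons, colours and patterns alike.

**Theorem 2.** *Let $q=3$, $p\ge2$ and $\varepsilon>0$, and take the Hamiltonian of Ref. [5]. There are constants $\delta,\kappa,C>0$ in Eq. (12) such that the following holds for every sufficiently small $T>0$ and all $\lambda\ge\lambda_0(T)$. For any two of the $p$ patterns, labelled $1$ and $2$, Eq. (5) has an exponentially stable limit cycle whose overlaps are within $\varepsilon$ of*

$$
m^{1,2}=\frac{8+10\cos\varphi\mp18\sin\varphi}{45},\qquad m^\mu=0\quad(\mu\ge3), \tag{13}
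$$

*where $\dot\varphi=3\lambda+O(1)$. Both peak overlaps are therefore within $\varepsilon$ of $(8+2\sqrt{106})/45=0.635\ldots$*

The cycle is built from two kinds of neurons. A third of them are *agreeing*, with $\xi^1=\xi^2=a$. They follow $U_\varphi|a\rangle$, so that colour $a$ has population $(5+4\cos\varphi)/9$. The others are *disagreeing*, with $\xi^1=a\ne b=\xi^2$. They follow

$$
U_\varphi|\psi\rangle=\frac{(e^{-i\varphi}+i)|a\rangle+(e^{-i\varphi}-i)|b\rangle+e^{-i\varphi}|c\rangle}{\sqrt5}, \tag{14}
$$

so that colours $a$ and $b$ have populations $(2\mp2\sin\varphi)/5$. These populations give Eq. (13).

The second term of Eq. (12) resets the agreeing neurons at $\varphi=0$. The first term acts on the disagreeing ones. It opens the jump $b\to a$ at $\varphi=-\pi/2$ and the jump $a\to b$ at $\varphi=\pi/2$. In the state (14) the initial colour of each jump is empty at that moment, so this state is dark. Appendix C proves stability.

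At fixed rates, the switching time of this cycle tends to zero as $\lambda\to\infty$. By Eq. (11), a large classical network of the kind in Theorem 1(b) needs $\tau\ge0.18/\gamma$ to reach two peaks of $0.635$, however fast its drive.

### C. Optimal limit cycles for every q

**Theorem 3.** *Let $q\ge2$, $p=2$ and $\varepsilon>0$. There are a time-independent Hamiltonian $H$, invariant under cyclic shifts of the colours, and smooth prefactors in Eq. (2) such that the following holds for every sufficiently small $T>0$ and all $\lambda\ge\lambda_0(T)$. Equation (5) has an exponentially stable limit cycle of period $2\pi/\lambda+O(\lambda^{-2})$ on which*

$$
\max_tm^1(t)\ge M_2(q)-\varepsilon,\qquad\max_tm^2(t)\ge M_2(q)-\varepsilon .
$$

*The prefactors depend on the group of the neuron and on two collective populations.*

The construction, given in Appendix D, has three steps. We first show that each state of an optimal code is the unique dark state of a set of downhill jumps, applied in suitable rotated bases. We then choose a Hamiltonian whose evolution passes close to all these bases. Finally, two small groups of neurons reset each other and provide the clock that triggers the jumps.

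Call a value $M$ *attainable* if some network of the form (5), with fixed $H$ and fixed rates, has stable limit cycles whose periods tend to zero as $\lambda\to\infty$ and on which two overlaps both reach $M$. Theorems 1 and 3 give the following.

**Corollary.** *For every $q\ge2$, the supremum of the attainable values is $\frac12+\frac1{2(\sqrt q+1)}$. It is the same whether or not the rates are required to obey detailed balance for the Hebbian energy.*

## VI. Conclusions and Outlook

We have determined the best overlap with which a fast limit cycle, driven by a common single-neuron Hamiltonian, can retrieve two independent patterns. For $q=3$ the values compare as follows.

| Setting | Peak overlap |
|---|---|
| Numerical results of Ref. [5] | about $0.4$ |
| Bound for fast classical switching | $0.5$ |
| Hamiltonian of Ref. [5] with the rates (12) | $0.635\ldots$ |
| Optimum for fast quantum cycles | $(1+\sqrt3)/4=0.683\ldots$ |

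The constructions use designed rates and establish local stability in the mean field equations. We have not estimated their basins of attraction, the required drive strength, or their lifetime at finite $N$. It remains open whether rates that depend only on the local field can reach $M_2(q)$ for $q\ge3$, and what the exact optimum is for three or more patterns. Interacting Hamiltonians lie outside Theorem 1 and might improve on it by encoding several symbols jointly in blocks of neurons.

## Appendix A: Finite-size estimates

Let $O$ act on neuron $i$. The jump operators of neuron $i$ satisfy $\sum L^\dagger L\le\gamma$, so they contribute at most $2\gamma\|O\|$ to $\|\mathcal D^\dagger O\|$.

A jump operator $\Gamma|b\rangle\langle a|_j$ with $j\ne i$ and $\Gamma=\sqrt{w^j_{a\to b}}$ contributes $-\frac12|a\rangle\langle a|_j[\Gamma,[\Gamma,O]]$. Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is the value at $\sigma_i=0$. Then $\Gamma_0$ commutes with $O$ and $\Gamma_1$, and $\|\Gamma_1\|\le\ell/N$. The double commutator thus has norm at most $4\ell^2\|O\|/N^2$. The projectors $|a\rangle\langle a|_j$ are orthogonal, so the sum over $a,b,j$ is at most $2(q-1)\ell^2\|O\|/N$. For a projector, apply these bounds to $O-\frac12$, which has norm $\frac12$. This proves Eq. (4).

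For the mean field limit we follow the variance argument of Ref. [6]. Let $X_\alpha$ be the group averages of a Hermitian single-neuron operator basis, and let $x_\alpha(t)$ be their values according to Eq. (5). By the estimate above, $\mathcal L^\dagger X_\alpha$, with $\mathcal L$ the full generator, equals the mean field expression with $X$ in place of $x$, up to $o(1)$ in norm. Moreover,

$$
\mathcal L^\dagger(X_\alpha^2)-\{X_\alpha,\mathcal L^\dagger X_\alpha\}=\sum_L[X_\alpha,L]^\dagger[X_\alpha,L]=O(1/N),
$$

since each commutator is $O(1/N)$. The rates are Lipschitz functions of commuting population operators. For $\mathcal E=\sum_\alpha\langle(X_\alpha-x_\alpha)^2\rangle$, the Cauchy-Schwarz inequality therefore gives $\dot{\mathcal E}\le\mathrm{const}\cdot\mathcal E+o(1)$. By Gronwall's lemma, $\mathcal E(0)\to0$ implies $\mathcal E(t)\to0$ on bounded time intervals.

## Appendix B: Averaged equations of motion

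We prove Lemma 1. Write Eq. (5) as $\dot\rho=\lambda X(\rho)+G(\rho)$, with $X(\rho)=-i[H,\rho]$. Choose a complement $Y$ of $X(\rho^*)$ among the traceless Hermitian tuples. Near the circle use the coordinates $\rho=R_\varphi(\rho^*+x)$ with $x\in Y$. Then

$$
(\dot\varphi-\lambda)X(\rho^*+x)+\dot x=R_{-\varphi}G(R_\varphi(\rho^*+x)).
$$

Hence $\dot\varphi=\lambda+O(1)$. As $\varphi$ advances by $2\pi$, the return map is

$$
x\mapsto x+\frac{2\pi}\lambda B(x)+O(\lambda^{-2}),
$$

with the error bounded in $C^1$. Here $B(x)$ is the projection of $F(\rho^*+x)$ onto $Y$ along $X(\rho^*+x)$.

The corresponding field $B^0$ for $F^0$ vanishes at $0$. Its Jacobian there is that of $F^0$ modulo $X(\rho^*)$, so all its eigenvalues have negative real part. We can thus choose a scalar product, a constant $c>0$ and an arbitrarily small ball $|x|\le s$ on which the symmetric part of $DB^0$ is at most $-3c$.

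If $F$ is close enough to $F^0$, the symmetric part of $DB$ is at most $-2c$ on this ball, and $|B(0)|\le cs/2$. For large $\lambda$ the return map then has Lipschitz constant at most $1-2\pi c/\lambda$ and moves the origin by at most $2\pi cs/\lambda$. It is a contraction of the ball into itself, and its fixed point gives the limit cycle.

The trajectory starting at $\rho^*$ converges to this cycle. Since Eq. (5) preserves positivity, the cycle consists of density matrices. ∎

## Appendix C: Stability of the q=3 limit cycle

We prove Theorem 2. Take one group for each $\xi\in\mathbb Z_3^p$, and let $\rho^*$ consist of the states of Sec. V B at $\varphi=0$.

### 1. The limiting field

Along the circle, Eq. (13) gives

$$
m^1+m^2=\tfrac{16}{45}+\tfrac49\cos\varphi,\qquad m^1-m^2=-\tfrac45\sin\varphi,\qquad|m^{1,2}|<0.64 .
$$

A disagreeing neuron has local field $(m^1,m^2,0)$. Only the difference between the first two components can exceed $0.7$, so the second term of Eq. (12) vanishes. In the first term, $z=\frac49\cos\varphi$. This term has the form (7) and yields the downhill pulses $b\to a$ at $-\pi/2$ and $a\to b$ at $\pi/2$.

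The vectors $U_{-\pi/2}^\dagger|b\rangle$ and $U^\dagger_{\pi/2}|a\rangle$ are orthogonal to $|\psi\rangle$. They are independent because $|\langle a|U_\pi|b\rangle|=2/3$. The final colour of each jump has population $4/5$ in the state (14). By Lemma 2, the sum $\mathcal L_\xi$ of the two dissipators is relaxing, with stationary state $|\psi\rangle\langle\psi|$.

An agreeing neuron has local field $(m^1+m^2,0,0)$. The first term of Eq. (12) vanishes for small $\delta$, since it would require both $m^1+m^2>0.7$ and $m^1+m^2\approx16/45$. The second term gives the same rate to both jumps into $a$. At $T=0$ we can thus write

$$
F_\xi=C\,Z_\xi(\rho)\,\tilde F_\xi(\rho).
$$

Here $\tilde F_\xi$ is the normalized average of $\mathcal R_a(\varphi)\rho_\xi$ with weight $\chi(h_a-h_b)\chi(h_a-h_c)e^{\kappa y}$, and $Z_\xi$ is the mean weight. For disagreeing groups put $\tilde F_\xi=F_\xi$. The vanishing statements above persist near the circle.

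For $\rho$ near $\rho^*$ we have $y=y_0+A\cos(\varphi-\varphi_\xi)$, where $(y_0,A,\varphi_\xi)$ depends smoothly on $\rho$ and is close to $(\frac{16}{45},\frac49,0)$. The cutoffs equal one near the maximum of $y$. Removing them changes $\tilde F_\xi$ and its derivative by an amount exponentially small in $\kappa$.

Without cutoffs, the average multiplies the $n$-th harmonic of the trigonometric polynomial $\mathcal R_a(\varphi_\xi)$ by $\mathbb E\cos n\theta$, where $\theta$ has density proportional to $e^{\kappa A\cos\theta}$. This factor tends to one, and its $A$-derivative is $\kappa\operatorname{Cov}(\cos n\theta,\cos\theta)=O(1/\kappa)$.

Hence $\tilde F$ converges in $C^1$ as $\kappa\to\infty$ and $\delta\to0$. The limit $F^\infty$ equals $\mathcal R_a(\varphi_\xi(\rho))\rho_\xi$ on agreeing groups and consists of two pulses on disagreeing groups. It vanishes at $\rho^*$.

### 2. Linearization

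Put $\mathcal L_\xi=\mathcal R_a(0)$ for agreeing groups. The Jacobian $J$ of $F^\infty$ at $\rho^*$ is $\bigoplus_\xi\mathcal L_\xi$ plus terms caused by shifts of the pulse and reset phases. Changes of the weights $\nu$ do not contribute, because each pulse annihilates $\rho_\xi^*$. For each group we identify an $\mathcal L_\xi$-invariant space $\mathcal S_\xi$ that contains the shift terms.

For an agreeing group take $\mathcal S_\xi=\mathbb R\,\Pi_a'(0)$, by Eq. (9).

For a disagreeing group, conjugate by $U_{-\pi/2}$. The state becomes proportional to $2|a\rangle+|c\rangle$, and both jump operators become real. Let $\mathcal S_\xi$ consist of the Hermitian matrices that are purely imaginary in this frame. This space is invariant under $\mathcal L_\xi$. Complex conjugation reverses a shift of either pulse phase, so the shift terms lie in it.

The sum $\mathcal S=\bigoplus_\xi\mathcal S_\xi$ is thus invariant under $J$. On the quotient by $\mathcal S$, the map $J$ acts as $\bigoplus_\xi\mathcal L_\xi$, whose eigenvalues have negative real part.

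For a disagreeing group, an element of $\mathcal S_\xi$ changes each population by an odd function of $\varphi+\pi/2$. This function is a trigonometric polynomial of degree one, hence a multiple of $\cos\varphi$. Such a change moves neither the zeros of $z$ at $\pm\pi/2$ nor the maximum of $y$ at $0$. So $J=\mathcal L_\xi$ on these spaces as well.

It remains to treat, modulo these spaces, the perturbations $\alpha_\xi\Pi_a'(0)$ of the agreeing groups. Put $v^\mu_\xi=u_{\xi^\mu,\xi^1}/2\in\{1,-\frac12\}$, and let $\langle\cdot\rangle$ be the average over agreeing groups. The population of colour $\xi^\mu$ changes by $\frac49v^\mu_\xi\alpha_\xi\sin\varphi$, so $m^\mu$ changes by $\frac29\langle v^\mu\alpha\rangle\sin\varphi$. Since $y=\sum_\mu v^\mu_\xi m^\mu$, Eq. (9) gives, to first order,

$$
\dot\alpha_\xi=\tfrac12(\varphi_\xi-\alpha_\xi),\qquad \varphi_\xi=\tfrac12\sum_\mu v^\mu_\xi\langle v^\mu\alpha\rangle .
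$$

We have $v^1=v^2=1$. For $\mu\ge3$ the functions $v^\mu$ are orthogonal, with mean zero and mean square $\frac12$. The eigenvalues are therefore $0$ on constants, $-\frac38$ on each $v^\mu$ with $\mu\ge3$, and $-\frac12$ on the orthogonal complement. Thus $\rho^*$ is a stable zero of $F^\infty$.

### 3. Finite pulse widths

The logarithmic derivative of $Z_\xi$ grows with $\kappa$. To remove it from the Jacobian, we find an exact zero of $\tilde F$.

Let $\mathcal V$ be the affine space of tuples that depend only on $(\xi^1,\xi^2)$ and satisfy $\rho_{(b,a)}=\overline{\rho_{(a,b)}}$. It contains $\rho^*$. On $\mathcal V$ we have $m^\mu=0$ for $\mu\ge3$ and $m^2(\varphi)=m^1(-\varphi)$. Hence $\tilde F$ and $F^\infty$ are tangent to $\mathcal V$.

Tangent vectors of $\mathcal V$ are real on agreeing groups, whereas the null vector of $J$ is imaginary and nonzero there. So $J$ is invertible on the tangent space of $\mathcal V$. For large $\kappa$ and small $\delta$, the field $\tilde F$ therefore has a zero $\hat\rho\in\mathcal V$ arbitrarily close to $\rho^*$.

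Each $\hat\rho_\xi$ is stationary for a Lindblad generator close to $\mathcal L_\xi$, so it is a density matrix. The Jacobian $D\tilde F(\hat\rho)$ is close to $J$ and has a zero eigenvalue by rotation symmetry. Thus $\hat\rho$ is a stable zero of $\tilde F$.

On $\mathcal V$ all agreeing groups have the same $Z_\xi$. Set $C=1/Z_\xi(\hat\rho)$. Since $\tilde F(\hat\rho)=0$, we obtain $F(\hat\rho)=0$ and $DF(\hat\rho)=D\tilde F(\hat\rho)$.

Now fix $\delta,\kappa,C$ and apply Lemma 1 with this zero-temperature field as $F^0$. It applies for all small $T$, because $K_{ab}$ vanishes unless $|h_a-h_b|\ge0.7$. The rates are symmetric in the patterns, so the same constants serve for every pair. ∎

## Appendix D: Construction for arbitrary q

We prove Theorem 3. Write $M=M_2(q)$ and $\omega=e^{2\pi i/q}$. A matrix is *circulant* if it is diagonal in the basis $|\tilde k\rangle=q^{-1/2}\sum_a\omega^{ka}|a\rangle$. Its diagonal entries in the colour basis are then all equal.

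### 1. Code states

We use the code of Ref. [11], with the second basis generated by a quadratic phase sequence [18]. For $k\in\mathbb Z_q$ define $\theta_k\in(-\pi,\pi]$ by

$$
\theta_k\equiv\theta_0+\pi k(k+q)/q\pmod{2\pi},
$$

with $\theta_0$ chosen so that $\sum_ke^{i\theta_k}\ge0$. Then $\theta_{-k}=\theta_k$ and $\theta_{k+d}\equiv\theta_k+\theta_d-\theta_0+2\pi kd/q$.

Let $W=\sum_ke^{i\theta_k}|\tilde k\rangle\langle\tilde k|$. With $d=a-b$,

$$
\langle a|W|b\rangle=e^{-i(\theta_d-\theta_0)}\,\frac1q\sum_ke^{i\theta_k}.
$$

All entries have the same modulus, so unitarity gives $\sum_ke^{i\theta_k}=\sqrt q$.

To the neurons with $(\xi^1,\xi^2)=(a,b)$ we assign the state

$$
|\psi_{ab}\rangle=\frac{|a\rangle+|f\rangle}{\sqrt{2+2/\sqrt q}},\qquad|f\rangle=\sqrt q\,W|b\rangle\langle b|W^\dagger|a\rangle .
$$

Note that $\langle\tilde k|f\rangle=e^{i\theta_{k+d}}\langle\tilde k|a\rangle$. The average of $|\psi_{ab}\rangle\langle\psi_{ab}|$ over $b$ is $M|a\rangle\langle a|+(1-M)/q$. By symmetry, its average over $a$ is $MW|b\rangle\langle b|W^\dagger+(1-M)/q$. After a circulant unitary $V$ has acted on all neurons, the overlaps are therefore

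$$
m^1(V)=M\,\frac{q|\langle0|V|0\rangle|^2-1}{q-1},\qquad m^2(V)=M\,\frac{q|\langle0|VW|0\rangle|^2-1}{q-1}. \tag{15}
$$

They equal $(M,0)$ at $V=1$ and $(0,M)$ at $V=W^\dagger$.

### 2. Downhill jumps

Put $c_k=\cos(\theta_k/2)$ and $s_k=\sin(\theta_k/2)$. Let $\mathcal U$ be the set of $v\in\mathbb C^q$ such that

$$
|v_k|=1\ \text{ for all }k,\qquad\sum_kv_kc_k=0,\qquad\Big|\sum_kv_ks_k\Big|^2<q .
$$

**Lemma 3.** *The set $\mathcal U$ spans the hyperplane $\sum_kv_kc_k=0$.*

*Proof.* For $q=2$ we have $\theta_{0,1}=\pm\pi/4$, and $v=(1,-1)$ lies in $\mathcal U$.

Let $q\ge3$. The indices form pairs $\{l,-l\}$, apart from $n\in\{1,2\}$ unpaired ones: $0$, and $q/2$ if $q$ is even. The unpaired indices contribute less than $\sqrt q$ to $\sum_k\cos\theta_k=\sqrt q$. Indeed $n<\sqrt q$ unless $q=4$, and in that case $\theta_2\equiv\theta_0+\pi$. Hence some pair $\{j,-j\}$ has $\cos\theta_j>0$, that is, $c_j^2>1/2$.

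For each pair, $z_l=v_l+v_{-l}$ can be any complex number of modulus at most $2$. Choose $v_0=1$, and $v_{q/2}=\pm i$ if $q$ is even. Take arbitrary small $z_l$ for the pairs other than $j$, and determine $z_j$ from $\sum_kv_kc_k=0$. When those $z_l$ vanish,

$$
|z_j|^2=\sum_{k\text{ unpaired}}\frac{c_k^2}{c_j^2}<2n\le4,\qquad
\Big|\sum_kv_ks_k\Big|^2=\sum_{k\text{ unpaired}}\frac{\sin^2\frac{\theta_k-\theta_j}2}{c_j^2}<2n\le q .
$$

The strict inequalities persist for small $z_l$, so all these choices give elements of $\mathcal U$.

Every pair has $|z_l|<2$, hence $v_l\ne v_{-l}$. Exchanging these two entries preserves $\mathcal U$. The span thus contains all vectors that are odd under $k\mapsto-k$. Modulo those vectors, the unpaired entries and the $z_l$ with $l\ne j$ are coordinates on the hyperplane, and our choices span their space. ∎

Fix $(a,b)$, and define the circulant matrix $V_v$ by $V_v|\tilde k\rangle=v_{k+d}\,e^{-i\theta_{k+d}/2}|\tilde k\rangle$. Then

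$$
\langle a|V_v|a\rangle=\frac1q\sum_kv_k(c_k-is_k),\qquad\langle a|V_v|f\rangle=\frac1q\sum_kv_k(c_k+is_k).
$$

For $v\in\mathcal U$ the matrix $V_v$ is unitary, and these two amplitudes are opposite, with squared modulus below $1/q$. So colour $a$ is empty in $V_v|\psi_{ab}\rangle$, and $m^1(V_v)<0$ by Eq. (15).

We claim that there is a colour $a'$ that is occupied in $V_v|\psi_{ab}\rangle$ and for which $a\to a'$ is downhill. There are three cases.

- **$a=b$.** Here $|f\rangle=W|a\rangle$, so $m^2(V_v)<0$ too. Thus $h_a<0$, while all other colours have field zero. Any occupied colour will do.

- **$a\ne b$ and $q=2$.** Colour $b$ is occupied. Since $|\langle b|V_v|f\rangle|^2>1/2$, we have $h_b=m^2>0>h_a$.

- **$a\ne b$ and $q\ge3$.** Colours outside $\{a,b\}$ have field $0>h_a$. If all of them were empty, $V_v|\psi_{ab}\rangle$ would be proportional to $|b\rangle$. All Fourier coefficients of $|\psi_{ab}\rangle$ would then have equal modulus, which forces $\cos\theta_k=q^{-1/2}$ for all $k$. It would follow that $\cos(\theta_1-\theta_0)\in\{1,\,2/q-1\}$. But $\cos(\theta_1-\theta_0)=-\cos(\pi/q)\le\pi^2/(2q^2)-1<2/q-1$.

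The map $v\mapsto\langle a|V_v$ is a linear bijection. By Lemma 3 we can choose $q-1$ of these unitaries, $V_j$, such that the vectors $V_j^\dagger|a\rangle$ span the complement of $|\psi_{ab}\rangle$. By Lemma 2, the jump operators $V_j^\dagger|a_j'\rangle\langle a|V_j$ give a relaxing generator with stationary state $|\psi_{ab}\rangle\langle\psi_{ab}|$.

### 3. Hamiltonian

For a large integer $L$ take

$$
H=\sum_{k=1}^{q-1}L^{k-1}|\tilde k\rangle\langle\tilde k| .
$$

Up to a global phase, the closed curve $U_\varphi$ passes within $O(1/L)$ of every circulant unitary. To see this, match the phases of $|\tilde1\rangle,|\tilde2\rangle,\dots$ in turn. Matching the $k$-th changes $\varphi$ by at most $2\pi/L^{k-1}$, which disturbs the earlier ones by $O(1/L)$.

For every $(a,b)$, replace each $V_j$ by a nearby $U_{\varphi_j}$. For large $L$ the resulting generators $\mathcal L_{ab}$ are relaxing, and their stationary states $\rho^*_{ab}$ are arbitrarily close to the code states. All the jumps remain downhill. Since the curve contains $1$ and passes close to $W^\dagger$, both overlaps reach at least $M-\varepsilon/3$. We fix such an $L$.

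### 4. Clock and stability

Split off two groups $A$ and $B$, each of weight $\eta$, from the neurons with $\xi=(0,0)$. Assign them the states $\rho_A^*=\Pi_0(0)$ and $\rho_B^*=\Pi_0(\varphi_B)$. Along the circle, their populations of colour $0$ are

$$
(n_A,n_B)=\big(S(\varphi),\,S(\varphi-\varphi_B)\big),\qquad S(\varphi)=|\langle0|U_\varphi|0\rangle|^2 . \tag{16}
$$

Since $H$ has the eigenvalues $0$ and $1$, the trigonometric polynomial $S$ equals one only at multiples of $2\pi$. In particular, its minimal period is $2\pi$.

Group $A$ receives only a reset to colour $0$ at phase $0$, triggered by $n_B$. Group $B$ receives only a reset to colour $0$ at phase $\varphi_B$, triggered by $n_A$. The remaining groups receive their pulses at the phases $\varphi_j$, triggered by $n_B$. In each case $z$ is the triggering population minus its value at the required phase.

For small $\varphi_B>0$ and $\eta>0$, both resets are downhill, because $h_0=m^1+m^2$ is close to $M$. The other jumps stay downhill, and the overlaps change by less than $\varepsilon/3$.

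To use Eq. (7) we need transversal crossings, and cutoffs that isolate them. Transversality excludes finitely many values of $\varphi_B$. For the cutoffs it suffices that the curve (16) visit each trigger point only once per period, since we can then use small bump functions of $(n_A,n_B)$.

This holds at the phases $0$ and $\varphi_B$, where one coordinate equals one. For a phase $\varphi_j$, only finitely many other phases $\varphi$ satisfy $S(\varphi)=S(\varphi_j)$. For each of them, the equation $S(\varphi-\varphi_B)=S(\varphi_j-\varphi_B)$ has finitely many solutions $\varphi_B$, since otherwise $\varphi-\varphi_j$ would be a period of $S$. We choose a small $\varphi_B$ outside these finite sets.

Let $F^0$ be the resulting field of pulses (8). It vanishes at $\rho^*$. Its $A$ and $B$ components do not depend on the other groups, so its Jacobian is block triangular. The diagonal blocks are the relaxing generators $\mathcal L_{ab}$ and one block for $A$ and $B$.

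By Eq. (9), this last block leaves invariant the plane of perturbations $\big(\alpha_A\Pi_0'(0),\,\alpha_B\Pi_0'(\varphi_B)\big)$. On the quotient it acts as two relaxing resets. Within the plane, a delay $\alpha_B$ of group $B$ delays the reset of $A$ by the same amount, and conversely. Hence

$$
\dot\alpha_A=\tfrac12(\alpha_B-\alpha_A),\qquad\dot\alpha_B=\tfrac12(\alpha_A-\alpha_B),
$$

with eigenvalues $0$ and $-1$. So $\rho^*$ is a stable zero of $F^0$.

Choose the pulse width $\delta$ small, and then $T$ small. The averaged field is $C^1$-close to $F^0$, and Lemma 1 gives a stable limit cycle whose overlaps are within $\varepsilon/3$ of those along the circle. ∎
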